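# A NONDERIVATIVE SAMPLING ALGORITHM FOR NONSMOOTH NONCONVEX OPTIMIZATION WITH METRIC ENTROPY BOUNDS ON FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a descent method that uses only values of a locally Lipschitz function $f$ on $\mathbb R^n$. Almost surely, either these values tend to $-\infty$ or all cluster points are Clarke stationary. For a known class of uniformly Lipschitz functions with bounded initial gap, its inner procedure finds an approximately Goldstein stationary point, with high probability, from $n(H+1)$ values up to logarithmic factors. Here $H$ is the metric entropy of the class, on a ball and at an accuracy determined by the tolerances. In terms of $n$ and $H$, this bound is optimal up to logarithmic factors. For such classes of finite pseudodimension the count is polylogarithmic in the tolerances, also for a deterministic variant. With no knowledge of the class, the tolerances decrease faster than any power of the number of values if $f$ is definable in an o-minimal structure and its initial level set is bounded. Only evaluations are counted; the arithmetic work may be exponential.

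**Key words.** nonsmooth optimization, nonconvex, derivative-free methods, Goldstein subdifferential, oracle complexity, metric entropy

**AMS subject classifications.** 90C56, 90C26, 90C60

## 1. Introduction

Kiwiel's *nonderivative sampling* (NS) algorithm [Kiw10] adapts gradient sampling [BLO05] to problems in which only values of the objective $f:\mathbb R^n\to\mathbb R$ are available. It assumes that $f$ is locally Lipschitz, and $C^1$ on an open dense set. Its main theorem [Kiw10, Thm. 3.8] asserts that, almost surely, either the values tend to $-\infty$, or the tolerances vanish and all cluster points are Clarke stationary. It gives no bound on the work.

Later papers bound the cost of finding an $(\epsilon,\nu)$-stationary point (see (2.1)) of an $L$-Lipschitz function with initial gap $\Delta$. With values and gradients, $\tilde O(\Delta L^2/(\epsilon\nu^3))$ calls suffice [ZLJ20, DDL22]. Cutting planes give $\tilde O(n\Delta L/(\epsilon\nu^2))$ calls, or $\tilde O(n\Delta/(\epsilon\nu))$ for weakly convex $f$ [DDL22]. With values only, $O(n\Delta L^2/(\epsilon\nu^3))$ suffice [KoS24]. The rate $\epsilon^{-1}\nu^{-3}$ is optimal for zero-respecting first-order methods in high dimension [Kor26a], and deterministic methods need exponentially many calls in $n$ [Kor26b, DiY26]. Faster rates are known locally, with derivatives, near minimizers that have suitable growth and structure [DaJ22, GeU26].

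We present a *median sampling* (MS) algorithm whose cost is governed by the number of bits needed to describe $f$ approximately. It has the convergence property stated for the NS algorithm, for every locally Lipschitz $f$ (Theorem 3.6). Dropping the $C^1$ assumption is not new in itself, in view of [DDL22, KoS24]. Our contribution consists of the following bounds.

- On a known class of $L$-Lipschitz functions with bounded gap and metric entropy $H$, the inner procedure needs $n(H+1)$ values up to logarithmic factors (Theorem 3.7). Such a bound cannot be improved by more than logarithmic factors (Theorem 3.11).
- If the class has pseudodimension $d$, the count is $n^2d$ times a polylogarithm (Corollary 3.8). A deterministic variant needs $n^3d^2$ times a polylogarithm (Theorem 4.1). This covers ReLU networks of a given architecture with unknown weights. No growth condition, convexity or good starting point is required.
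- A single version, given no information on $f$, reaches tolerance $\epsilon$ within $O(\epsilon^{-\alpha})$ values for every $\alpha>0$, whenever $f$ is locally Lipschitz, is definable in some o-minimal structure, and has a bounded initial level set (Corollary 3.10).

Thus on classes of finite pseudodimension the dependence on $\Delta$, $L$, $1/\epsilon$ and $1/\nu$ drops from polynomial to polylogarithmic, uniformly over the class.

The method minimizes the median of a pool of models and tests that median against $f$. Discarding half of the pool after each error is the halving algorithm of learning theory [Lit88], and testing a hypothesis by sampling goes back to [Ang88]. Halving was combined with short certificates in [Heg95], and for total search problems with succinct inputs in [KNY19], which is the closest antecedent of our scheme. Those arguments need solutions that can be verified from a few prescribed values. For nonsmooth $f$, a few nearby values need not approximate any subgradient.

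Our main tool, Lemma 3.3, replaces such a certificate. It constructs from the model alone a Gaussian distribution that exposes *every* $f$ for which the model's minimizer is not approximately stationary. The Gaussian trades volume against the chance of hitting a level set, as in Gaussian adaptation [KjT81].

We count evaluations only. The pool has $2^H$ members and the subproblems are global optimization problems, so we make no claim of practical efficiency. On the class of all Lipschitz functions, whose entropy is very large, we do not improve the bounds quoted above.

Section 2 states the method, section 3 analyzes it, and section 4 treats deterministic tests and inexact values.

## 2. The MS algorithm

Throughout, $f$ is locally Lipschitz, $|\cdot|$ is the Euclidean norm, $B(x,\epsilon)$ is a closed ball, and $t_+:=\max\{t,0\}$. Let $\bar\partial f$ be the Clarke subdifferential [Cla83]. The Goldstein subdifferential [Gol77] is the compact convex set $\bar\partial_\epsilon f(x):=\operatorname{co}\bar\partial f(B(x,\epsilon))$. A point $x$ is *stationary* if $0\in\bar\partial f(x)$, and *$(\epsilon,\nu)$-stationary* if

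$$\operatorname{dist}(0\,|\,\bar\partial_\epsilon f(x))\le\nu. \tag{2.1}$$

An *$\eta$-net* of a class $\mathcal F$ on $B(0,R)$ is a subset of $\mathcal F$ that approximates each member within $\eta$, uniformly on this ball. The *metric entropy* $H(\mathcal F,R,\eta)$ is $\log_2$ of the least size of such a net. We use two classical estimates [KoT59]. On an $n$-dimensional cube or ball, uniformly bounded and uniformly Lipschitz functions have entropy $O(\eta^{-n})$. Functions whose derivatives of order at most $\kappa$ are uniformly bounded have entropy $O(\eta^{-n/\kappa})$.

Given $\epsilon>0$ and $0<\nu\le L$, put

$$\Lambda:=n\ln\frac{17L}{\nu},\qquad m:=\lceil300\Lambda\ln(24\Lambda)\rceil,\qquad \tau:=\frac{\epsilon\nu}{m},\qquad \eta:=\frac{\epsilon\nu}{m^2}. \tag{2.2}$$

Note that $\Lambda>2$ and $m>32$. Suppose that an $L$-Lipschitz *model* $g$ and a point $\hat x$ satisfy

$$g(y)\ge g(\hat x)-\tfrac\nu4|y-\hat x|\quad\text{for all }y\in B(\hat x,\epsilon). \tag{2.3}$$

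Define the weight

$$\phi(y):=\Big(1-\frac{g(y)-g(\hat x)+\frac\nu2|y-\hat x|}{\tau}\Big)_+\quad\text{for }y\in B(\hat x,\epsilon), \tag{2.4}$$

and $\phi(y):=0$ elsewhere. Let $Z$ be standard normal in $\mathbb R^n$, and let $(c,A)\in\mathbb R^n\times\mathbb R^{n\times n}$ maximize

$$J(c,A):=|\det A|^{1/\Lambda}\,\mathbb E\,\phi(c+AZ). \tag{2.5}$$

A maximizer exists by Lemma 3.1. The law of $Y:=c+AZ$ is the *test distribution* of $(g,\hat x)$. Finding it requires no values of $f$.

**PROCEDURE 2.1** (model search).

*Step 0* (initialization). The data are $R>0$, $x\in B(0,R)$, $\epsilon>0$, $0<\nu\le L$, a risk $\gamma\in(0,\frac12]$ and a nonempty finite set $\mathcal H$ of $L$-Lipschitz functions. Define $m$ and $\eta$ by (2.2), and set
$$H:=\log_2|\mathcal H|,\qquad M:=\lceil m\ln((H+1)/\gamma)\rceil,\qquad V:=\mathcal H.$$

*Step 1* (candidate finding). If $V=\emptyset$, return *failure*. Otherwise let $g(y)$ be the $\lceil|V|/2\rceil$th smallest of the numbers $h(y)$, $h\in V$. Let $\hat x$ minimize $g+\frac\nu4|\cdot-x|$ over $B(0,R)$. Call $\hat x$ *interior* if $|\hat x|\le R-\epsilon$.

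*Step 2* (sampling). Take $x$ and $\hat x$ as test points. If $\hat x$ is interior, draw $M$ independent points from the test distribution of $(g,\hat x)$ and add those lying in $B(\hat x,\epsilon)$. Evaluate $f$ at all test points.

*Step 3* (stopping test). If $|f-g|\le\eta$ at all test points, return $\hat x$.

*Step 4* (model deletion). Delete from $V$ each $h$ with $|f-h|>\eta$ at some test point, and go to Step 1.

An order statistic of $L$-Lipschitz functions is $L$-Lipschitz, and an interior $\hat x$ satisfies (2.3) by the triangle inequality. Hence Step 2 is well defined. Ties in the subproblems are broken by a fixed rule.

When no class containing $f$ is known, we take the models from a *library*. This is a sequence of nonempty classes $\mathcal F_1,\mathcal F_2,\dots$, where $\mathcal F_j$ is a uniformly bounded set of $L_j$-Lipschitz functions on a ball $B(0,\rho_j)$. They are extended to $\mathbb R^n$ by composition with the projection onto that ball. We require that, for all positive integers $\rho$ and $N$, the library include the class of all $N$-Lipschitz functions on $B(0,\rho)$ bounded by $N$. Its other classes are arbitrary.

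Write $H_j(\eta):=H(\mathcal F_j,\rho_j,\eta)$. For $j,l\ge1$, fix a smallest $2^{-l}$-net $\mathcal N_{jl}$ of $\mathcal F_j$. For integers $b\ge1$, let

$$\mathcal H_b:=\{0\}\cup\bigcup\big\{\mathcal N_{jl}:\ L_j\le b,\ \ j+l+H_j(2^{-l})\le b\big\}. \tag{2.6}$$

Its members are $b$-Lipschitz, and $|\mathcal H_b|\le1+\sum_{j+l\le b}2^{b-j-l}\le2^b$.

**ALGORITHM 2.2** (MS algorithm).

*Step 0* (initialization). Choose $\gamma_0\in(0,1)$. Taking the starting point as the origin, set $x^1:=0$, $\epsilon_1:=1$, $R_1:=2$, $b:=1$ and $k:=1$.

*Step 1* (model search). Call Procedure 2.1 with $x=x^k$, $R=R_k$, $\epsilon=\nu=\epsilon_k$, $L=b$, $\mathcal H=\mathcal H_b$ and $\gamma=\gamma_02^{-k-1}/b$. On failure, double $b$ and repeat this step. Otherwise let $\hat x^k$ be the returned point.

*Step 2* (descent). Set $x^{k+1}:=\hat x^k$ if $f(\hat x^k)<f(x^k)$, and $x^{k+1}:=x^k$ otherwise.

*Step 3* (radius update). If $\hat x^k$ is interior, set $\epsilon_{k+1}:=\epsilon_k/2$ and $R_{k+1}:=R_k$ (a *reducing* iteration). Otherwise set $\epsilon_{k+1}:=\epsilon_k$ and $R_{k+1}:=2R_k$ (an *expanding* iteration).

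*Step 4.* Replace $k$ by $k+1$ and return to Step 1.

## 3. Convergence analysis

The first three lemmas concern the test distribution. In them $g$ is $L$-Lipschitz, (2.3) holds, and we translate $\hat x$ to $0$. With $r:=4\tau/\nu=4\epsilon/m$, relations (2.3)–(2.4) and $\nu\le L$ give

$$1-\frac{3L}{2\tau}|y|\ \le\ \phi(y)\ \le\ \Big(1-\frac{|y|}r\Big)_+\quad\text{for all }y\in\mathbb R^n. \tag{3.1}$$

In particular $\phi$ is continuous, takes values in $[0,1]$ and vanishes outside $B(0,r)$.

**LEMMA 3.1.** *The function $J$ attains its maximum. At any maximizer $A$ is nonsingular, and $Y=c+AZ$ has the following properties.*

(i) *For each unit vector $e$, the variable $t:=\langle e,Z\rangle$ satisfies*
$$\mathbb E[\phi(Y)t]=0,\qquad \mathbb E[\phi(Y)(t^2-1)]=-\mathbb E\phi(Y)/\Lambda .$$

(ii) $\mathbb E|Y|^2\le2r^2$.

(iii) $\mathbb E\phi(Y)\ge1/6$.

*Proof.* For $s:=\tau/(3L\sqrt n)$, (3.1) and $\mathbb E|Z|\le\sqrt n$ give

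$$J(0,sI)\ge\tfrac12s^{n/\Lambda}>0. \tag{3.2}$$

Let $\sigma_i$ be the singular values of a nonsingular $A$. In the basis of left singular vectors, $c+AZ$ has independent normal coordinates with standard deviations $\sigma_i$. The $i$th lies in $[-r,r]$ with probability at most $\min\{1,r/\sigma_i\}$. Therefore
$$J(c,A)\le\prod_{i=1}^n\sigma_i^{1/\Lambda}\min\{1,r/\sigma_i\}.$$
Each factor is bounded and tends to $0$ as $\sigma_i\to\infty$. So $J\to0$ as $\|A\|\to\infty$, uniformly in $c$. Also $J\to0$ as $|c|\to\infty$, uniformly for bounded $A$. Since $J$ is continuous, it attains its maximum, and there $\det A\ne0$ by (3.2).

(i) Let $\omega$ be the standard normal density on $\mathbb R$. For $\beta\in\mathbb R$ and $\sigma>0$, a change of variables in the direction $e$ gives
$$J\big(c+\beta Ae,\,A(I+(\sigma-1)ee^T)\big)=|\det A|^{1/\Lambda}\sigma^{1/\Lambda}\,\mathbb E\Big[\phi(Y)\frac{\omega((t-\beta)/\sigma)}{\sigma\,\omega(t)}\Big].$$
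As a function of $Z$, $\phi(Y)$ has compact support, so we may differentiate under the expectation. Both partial derivatives vanish at $(\beta,\sigma)=(0,1)$, which is (i).

(ii) Since $e$ is arbitrary, (i) yields $\mathbb E[\phi(Y)Z]=0$ and $\mathbb E[\phi(Y)ZZ^T]=(1-1/\Lambda)\mathbb E[\phi(Y)]I$. With $\|\cdot\|_F$ the Frobenius norm, it follows that
$$r^2\,\mathbb E\phi(Y)\ge\mathbb E[\phi(Y)|Y|^2]=\big(|c|^2+(1-1/\Lambda)\|A\|_F^2\big)\,\mathbb E\phi(Y).$$
As $\Lambda>2$, we get $\mathbb E|Y|^2=|c|^2+\|A\|_F^2\le2r^2$.

(iii) By (ii) and the arithmetic–geometric mean inequality, $|\det A|^{1/n}\le r\sqrt{2/n}$. Comparing $J(c,A)$ with (3.2) and using $12\sqrt2<17$, we obtain
$$\mathbb E\phi(Y)\ge\frac12\Big(\frac{s}{r\sqrt{2/n}}\Big)^{n/\Lambda}=\frac12\Big(\frac{\nu}{12\sqrt2L}\Big)^{n/\Lambda}\ge\frac12\exp(-1)>\frac16.\qquad\square$$

Thus weighting by $\phi$ shrinks the variance in every direction without moving the mean. The next lemma will show that a weight which is monotone in some direction cannot do this.

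**LEMMA 3.2.** *Let $t$ be standard normal, $a\ge1$ and $q(t):=t^2+at-1$. Then $|q|\le2a^2$ on $[-a,a]$, and $\mathbb E[|q(t)|\mathbf 1_{|t|>a}]\le4a\,\omega(a)$. Moreover, $\mathbb E[\psi(t)q(t)]\ge-\omega(a)$ for every nondecreasing $\psi:\mathbb R\to[0,1]$.*

*Proof.* On $[-a,a]$ we have $-a^2/4-1\le q\le2a^2$. Differentiation shows that

$$\int_s^\infty q(t)\omega(t)\,dt=(s+a)\omega(s). \tag{3.3}$$

Since $|q(-t)|\le q(t)$ for $t\ge1$, the choice $s=a$ gives the tail bound.

The right side of (3.3) is nonnegative for $s\ge-a$. For $s=-a-v$ with $v>0$, its modulus is $v\,\omega(a+v)\le v\exp(-av)\,\omega(a)\le\omega(a)$. Since $\mathbb Eq(t)=0$, the last assertion therefore holds for all nondecreasing indicator functions. The general case follows from $\psi=\int_0^1\mathbf 1_{\psi>\lambda}\,d\lambda$. $\square$

We come to the key estimate. It does not involve the Lipschitz constant of $f$, and it assumes no relation between $f$ and $g$.

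**LEMMA 3.3.** *If $\hat x$ is not $(\epsilon,\nu)$-stationary for $f$, then*
$$p:=\mathbb P\big\{Y\in B(\hat x,\epsilon),\ |f(Y)-g(Y)|>\eta\big\}\ge1/m .$$

*Proof.* Recall that $\hat x=0$, and let $B:=B(0,\epsilon)$. Let $v$ be the least-norm element of $\bar\partial_\epsilon f(0)$ and $u:=-v/|v|$. Then $\langle v',u\rangle\le-|v|<-\nu$ for all $v'\in\bar\partial_\epsilon f(0)$. By Lebourg's mean value theorem [Cla83, Thm. 2.3.7], $f+\frac\nu2|\cdot|$ is nonincreasing in the direction $u$ along every chord of $B$ parallel to $u$.

For $y\in B$, let $\psi(y)$ be the projection onto $[0,1]$ of the number
$$1-\frac{f(y)-g(0)+\frac\nu2|y|}{\tau}.$$
For $y\notin B$, let $\psi(y):=1$ if $\langle y,u\rangle>0$ and $\psi(y):=0$ otherwise. Then $\psi$ is nondecreasing on every line with direction $u$.

We have $|\psi-\phi|\le1$ everywhere, and $|\psi-\phi|\le|f-g|/\tau$ on $B$. By Lemma 3.1(ii), $\mathbb P\{Y\notin B\}\le2r^2/\epsilon^2=32/m^2\le1/m$. Since $\eta/\tau=1/m$, it follows that

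$$\mathbb E|\psi(Y)-\phi(Y)|\le p+2/m. \tag{3.4}$$

Let $e:=A^{-1}u/|A^{-1}u|$, $t:=\langle e,Z\rangle$ and $a:=2\sqrt{\ln(24\Lambda)}$. The vector $Z-te$ is independent of $t$, and when it is fixed, $\psi(Y)$ is nondecreasing in $t$. So Lemma 3.2 gives $\mathbb E[\psi(Y)q(t)]\ge-\omega(a)$. On the other hand, Lemma 3.1(i) and (iii) give $\mathbb E[\phi(Y)q(t)]\le-1/(6\Lambda)$. Subtracting, splitting at $|t|=a$, and using Lemma 3.2 and (3.4), we get
$$\frac1{6\Lambda}-\omega(a)\le\mathbb E\big[(\psi(Y)-\phi(Y))q(t)\big]\le2a^2\Big(p+\frac2m\Big)+4a\,\omega(a).$$
Now $5a\,\omega(a)\le2a\exp(-a^2/2)\le2\exp(-a^2/4)=1/(12\Lambda)$. Hence
$$p+\frac2m\ge\frac1{24a^2\Lambda}=\frac1{96\Lambda\ln(24\Lambda)}\ge\frac3m.\qquad\square$$

Combining this estimate with halving gives the properties of the inner procedure.

**LEMMA 3.4.** *For any locally Lipschitz $f$, Procedure 2.1 has the following properties.*

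(i) *It executes Step 2 at most $H+1$ times, and so uses at most $(H+1)(M+2)$ values of $f$.*

(ii) *If some $h\in\mathcal H$ satisfies $|f-h|\le\eta$ on $B(0,R)$, it does not return failure.*

(iii) *Any returned point satisfies $f(\hat x)+\frac\nu4|\hat x-x|\le f(x)+2\eta$.*

(iv) *The probability that it returns an interior point which is not $(\epsilon,\nu)$-stationary is at most $\gamma$.*

*Proof.* (i) If $f(y)>g(y)+\eta$ at a test point, Step 4 deletes every $h$ with $h(y)\le g(y)$. If $f(y)<g(y)-\eta$, it deletes every $h$ with $h(y)\ge g(y)$. In both cases at least half of $V$ is deleted.

(ii) All test points lie in $B(0,R)$, so this $h$ is never deleted.

(iii) We have $g(\hat x)+\frac\nu4|\hat x-x|\le g(x)$, and both $x$ and $\hat x$ passed the test of Step 3.

(iv) Given the past, an interior candidate that is not $(\epsilon,\nu)$-stationary passes Step 3 with probability at most $(1-1/m)^M\le\gamma/(H+1)$, by Lemma 3.3. There are at most $H+1$ candidates. $\square$

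Statement (iv) holds even when all the models are wrong. This is what allows Algorithm 2.2 to try small pools first.

**LEMMA 3.5.** *Suppose that $\rho_j\ge R_k$ and that the restriction of $f$ to $B(0,\rho_j)$ lies in $\mathcal F_j$. Then a call at Step 1 of Algorithm 2.2 can fail only if*

$$b<\max\{L_j,\ j+\log_2(2/\eta)+H_j(\eta/2)\}. \tag{3.5}$$

*Moreover, for every locally Lipschitz $f$, each iteration makes finitely many calls.*

*Proof.* Let $l:=\lceil\log_2(1/\eta)\rceil$, so that $\eta/2<2^{-l}\le\eta$. If (3.5) is false, then $\mathcal N_{jl}\subset\mathcal H_b$ and Lemma 3.4(ii) applies.

For the last assertion, take for $\mathcal F_j$ one of the required Lipschitz classes with $\rho_j\ge R_k$ that contains the restriction of $f$. Then $H_j(\eta)=O(\eta^{-n})$. For fixed $k$, (2.2) gives $1/\eta=O(\ln^4(2b))$. So (3.5) is false for large $b$. $\square$

We can now give the counterpart of [Kiw10, Thm. 3.8].

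**THEOREM 3.6.** *Let $f$ be locally Lipschitz, and let $\{x^k\}$ be generated by Algorithm 2.2 with any library. Consider the property*

$$x^{k+1}\text{ is }(2\epsilon_k,\epsilon_k)\text{-stationary}. \tag{3.6}$$

(i) *With probability at least $1-\gamma_0$, (3.6) holds at all reducing iterations. With probability 1, it holds at all but finitely many of them.*

(ii) *With probability 1, either $f(x^k)\downarrow-\infty$, or $\epsilon_k\downarrow0$ and all cluster points of $\{x^k\}$ are stationary.*

*Proof.* If $x^{k+1}\ne\hat x^k$, then $f(\hat x^k)\ge f(x^k)$, and Lemma 3.4(iii) gives $|\hat x^k-x^k|\le8\epsilon_k/m^2$. So in every case

$$|x^{k+1}-\hat x^k|\le\epsilon_k\le1. \tag{3.7}$$

(i) The calls of iteration $k$ use distinct powers of two as $b$, so their risks add up to at most $\gamma_02^{-k}$. By Lemma 3.4(iv) and (3.7), this bounds the probability that iteration $k$ is reducing and violates (3.6). The union bound and the Borel–Cantelli lemma give (i).

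(ii) Suppose first that all late iterations are expanding. Then $\epsilon_k$ is eventually constant and $|x^k|\le R_k/2$. Hence $|\hat x^k-x^k|\ge R_k/2-1\to\infty$, and Lemma 3.4(iii) gives $f(x^k)\downarrow-\infty$.

Otherwise $\epsilon_k\downarrow0$. Let $x^{k+1}\to\bar x$ along a subsequence $K$. At an expanding iteration, $|x^{k+1}|\ge R_k-2$ by (3.7), and $R_k$ is doubled. So $K$ contains only finitely many such iterations. On the almost sure event of (i), property (3.6) then holds for all large $k\in K$.

Since $\bar\partial f$ is upper semicontinuous with convex values, for each $\delta>0$ and all large $k\in K$ we have $\bar\partial_{2\epsilon_k}f(x^{k+1})\subset\bar\partial f(\bar x)+B(0,\delta)$. Therefore $0\in\bar\partial f(\bar x)$. $\square$

Our main bound concerns fixed tolerances. Let $\mathcal L(L,\Delta)$ be the set of nonnegative $L$-Lipschitz functions on $\mathbb R^n$ with $f(0)\le\Delta$. Every $L$-Lipschitz function with $f(0)-\inf f\le\Delta$ lies in this set after addition of a constant.

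**THEOREM 3.7.** *Let $\emptyset\ne\mathcal F\subset\mathcal L(L,\Delta)$, $\epsilon>0$, $0<\nu\le L$ and $\gamma\in(0,\frac12]$. With $\Lambda=n\ln(17L/\nu)$ and $\eta$ as in (2.2), put*
$$R:=4\Delta/\nu+2\epsilon,\qquad H:=H(\mathcal F,R,\eta).$$
*Run Procedure 2.1 with $x=0$ and with $\mathcal H$ a smallest $\eta$-net of $\mathcal F$ on $B(0,R)$. For every $f\in\mathcal F$, it returns an $(\epsilon,\nu)$-stationary point with probability at least $1-\gamma$. It uses at most*

$$(H+1)(M+2)=O\Big((H+1)\,\Lambda\ln\Lambda\,\ln\frac{H+1}\gamma\Big) \tag{3.8}$$

*values of $f$, where the implied constant is absolute.*

*Proof.* By Lemma 3.4(ii), a point $\hat x$ is returned. By Lemma 3.4(iii), $|\hat x|\le4(\Delta+2\eta)/\nu\le R-\epsilon$, so $\hat x$ is interior. Lemma 3.4(i) and (iv) complete the proof. $\square$

The quantities $\Delta$ and $\epsilon$ enter (3.8) only through $H$. Recall that the *pseudodimension* of $\mathcal F$ is the Vapnik–Chervonenkis dimension of the family of sets $\{(y,t):f(y)\ge t\}$, $f\in\mathcal F$.

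**COROLLARY 3.8.** *In Theorem 3.7, let $d\ge1$ and*
$$\ell:=\ln\Big(3+\frac{ndL}{\gamma\nu}+\frac\Delta{\epsilon\nu}\Big).$$

(i) *If $\mathcal F$ has pseudodimension at most $d$, then $H=O(nd\ell)$, and $O(n^2d\,\ell^4)$ values are used.*

(ii) *Suppose that $\mathcal F=\{f_\xi:\xi\in\Xi\}$ with $\Xi\subset[0,1]^d$, and that $|f_\xi-f_{\xi'}|\le G|\xi-\xi'|_\infty$ on $B(0,R)$. Then $O(nd\,\ell_G^4)$ values are used, where $\ell_G:=\ell+\ln(1+G/(\epsilon\nu))$.*

*Proof.* (i) Choose a set $P\subset B(0,R)$ of at most $(1+8LR/\eta)^n$ points such that every point of the ball is within $\eta/(4L)$ of $P$. On the ball, the members of $\mathcal F$ take values in $[0,2LR]$, because $\Delta\le LR$. Pair each point of $P$ with each multiple of $\eta/2$ in this interval. This gives $S\le(1+8LR/\eta)^{n+1}$ pairs $(y,t)$.

By the Sauer–Shelah lemma [Sau72], the inequalities $f(y)\ge t$ take at most $(S+1)^d$ truth patterns on these pairs. Two functions with the same pattern differ by at most $\eta/2$ on $P$, and hence by at most $\eta$ on the ball. Thus
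$$H\le d(n+1)\log_2(2+8LR/\eta).$$
Since $m=O(n\ell^2)$ and $LR/\eta=m^2(L/\nu)(2+4\Delta/(\epsilon\nu))$, we get $H=O(nd\ell)$. Now apply (3.8).

(ii) Split $[0,1]^d$ into equal cubes of side at most $\eta/G$, and take one parameter from each cube that meets $\Xi$. This gives $H\le d\log_2(1+G/\eta)=O(d\ell_G)$, and (3.8) applies. $\square$

For ReLU networks of a fixed architecture with $W$ weights and $D$ layers, the pseudodimension is $O(WD\ln W)$, whatever the size of the weights [BHL19]. It is finite for every family definable in an o-minimal structure [vdD98, Chap. 5]. Corollary 3.8(i) applies to the members of such a family that lie in $\mathcal L(L,\Delta)$.

We return to Algorithm 2.2, which adapts to the best library class containing $f$ without being told which it is. Let $N_f(\epsilon)$ be the total number of values used in the iterations with $\epsilon_k\ge\epsilon$.

**THEOREM 3.9.** *Let $f$ be locally Lipschitz with $\{x:f(x)\le f(0)\}\subset B(0,\bar R)$. Suppose that, for some $j$ with $\rho_j\ge2\bar R+4$, the restriction of $f$ to $B(0,\rho_j)$ lies in $\mathcal F_j$, and that $H_j(\eta)=O(\eta^{-\alpha}\ln^\beta(1/\eta))$ with $\alpha,\beta\ge0$. Then for every realization of Algorithm 2.2 we have $\epsilon_k\downarrow0$ and*
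$$N_f(\epsilon)=O\big(\epsilon^{-2\alpha}\ln^{4\alpha+\beta+5}(1/\epsilon)\big)\quad\text{as }\epsilon\downarrow0 .$$
*The constant depends only on $n$, $j$, $\mathcal F_j$, $L_j$, $\bar R$, $\alpha$, $\beta$ and $\gamma_0$.*

*Proof.* An expanding iteration has $R_k-2\le|x^{k+1}|\le\bar R$. Hence $R_k\le2\bar R+4$ for all $k$, and the number of expanding iterations is bounded. So $\epsilon_k\downarrow0$, and $\epsilon_k\ge\epsilon$ implies $k=O(\ln(1/\epsilon))$.

Consider a call in such an iteration, and let $\lambda:=\ln(2b/\epsilon)$. By (2.2), $m=O(\lambda^2)$ and $1/\eta=O(\lambda^4/\epsilon^2)$. If the call fails, then (3.5) gives $b=O(\epsilon^{-2\alpha}\lambda^{4\alpha+\beta+1})$. Taking logarithms shows that $\lambda=O(\ln(1/\epsilon))$. Since $b$ is doubled only after failures, all the calls in question have
$$b=O\big(\epsilon^{-2\alpha}\ln^{4\alpha+\beta+1}(1/\epsilon)\big).$$
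There are $O(\ln(1/\epsilon))$ such calls. Each uses at most $(b+1)(M+2)$ values, with $M=O(\ln^3(1/\epsilon))$. $\square$

**COROLLARY 3.10.** *There is a library, depending only on $n$, with the following property. Let $f$ be locally Lipschitz with $\{x:f(x)\le f(0)\}$ bounded. Suppose that $f$ is definable in some o-minimal expansion of the real field, or is obtained from finitely many $C^\infty$ functions by taking maxima and minima. Then $N_f(\epsilon)=O(\epsilon^{-\alpha})$ for every $\alpha>0$, with a constant depending on $f$, $\alpha$ and $\gamma_0$.*

*Proof.* We add two countable collections of classes to the required ones.

For positive integers $\rho,\kappa,N$, the first collection contains the class of $N$-Lipschitz functions on $B(0,\rho)$ whose graph is the union of the images of $N$ maps $(0,1)^n\to\mathbb R^{n+1}$ of class $C^\kappa$, with all derivatives of order at most $\kappa$ bounded by $N$. (Empty classes are omitted.) Suppose that the corresponding maps of two such functions $h,h'$ are uniformly within $\zeta$. Then each point $(y,h(y))$ is within $\zeta$ of some $(y',h'(y'))$, so $|h(y)-h'(y)|\le(N+1)\zeta$. By [KoT59], the class has entropy $O(\eta^{-n/\kappa})$.

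The o-minimal version of the Yomdin–Gromov theorem [PiW06, Thm. 2.3] states that, for each $\kappa$, a bounded definable set of dimension $n$ is a finite union of images of $(0,1)^n$ under $C^\kappa$ maps with bounded derivatives up to order $\kappa$. So for all $\rho$ and $\kappa$, the restriction of a definable $f$ lies in one of these classes.

For each finite max–min expression $E$ and positive integers $\rho,\kappa,N$, the second collection contains the class of functions $E(h_1,\dots,h_s)$ on $B(0,\rho)$, where the $h_i$ are $C^\kappa$ with derivatives of order at most $\kappa$ bounded by $N$. Since $E$ is nonexpansive for the maximum norm, this class also has entropy $O(\eta^{-n/\kappa})$.

In either case, apply Theorem 3.9 with $\kappa>2n/\alpha$. $\square$

Finally we show that the product of $n$ and $H$ in (3.8) is needed. The construction nests localized versions of the maxima of affine functions familiar from [NeY83].

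**THEOREM 3.11.** *Let $n,T\ge1$ be integers, $\nu:=1/(2n)$ and $\epsilon:=(40n)^{-T-1}$. There is a class of at most $(n+1)^T$ functions in $\mathcal L(2,1)$ with the following property. Every randomized method that uses fewer than $nT/2$ values fails, on some member, to return an $(\epsilon,\nu)$-stationary point with probability at least $1/2$.*

*Proof.* (i) *Construction.* Let $v^0,\dots,v^n$ be unit vectors with $\langle v^i,v^j\rangle=-1/n$ for $i\ne j$. Their convex hull contains $B(0,1/n)$. Let $\theta:=1/(40n)$. For a word $w\in\{0,\dots,n\}^T$, put $z^0:=0$ and
$$z^t:=z^{t-1}+\theta^tv^{w_t}\quad(t\ge1),\qquad B_t:=B(z^t,\theta^t/4)\quad(t\ge0).$$
These balls are nested. For $1\le t\le T$, define
$$\chi_t(y):=\min\Big\{\Big(1+\frac1n\Big)\theta^t,\ \frac{(\theta^{t-1}/4-|y-z^{t-1}|)_+}{4n}\Big\}.$$
The function $\chi_t$ vanishes outside $B_{t-1}$. It equals $(1+1/n)\theta^t$ on $B_t$, since there $|y-z^{t-1}|\le5\theta^t/4$, while $\theta^{t-1}/4=10n\theta^t$. So at almost every point at most one $\chi_t$ has a nonzero gradient, and any sum of distinct $\chi_t$ is $1/(4n)$-Lipschitz.

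For $0\le t\le T$, let
$$p_j^t(y):=\langle v^j,y\rangle-\sum_{s\le t:\ w_s=j}\chi_s(y),\qquad f^t:=1+\max_jp_j^t .$$
Then $f^t$ depends only on $w_1,\dots,w_t$. Also $f_w:=f^T$ lies in $\mathcal L(2,1)$, because $0\le\sum_s\chi_s<1$ and $\max_j\langle v^j,y\rangle\ge0$. The definition of $z^t$ gives

$$p_j^t(y)=\langle v^j,y-z^t\rangle-\frac1n\sum_{s=1}^t\theta^s\quad\text{for }y\in B_t. \tag{3.9}$$

(ii) *All $(\epsilon,\nu)$-stationary points of $f_w$ lie in $B_T$.* Let $x\notin B_T$ and $\delta:=|x-z^T|$. There are $i,j$ with $\langle v^j,x-z^T\rangle\ge\delta/n$ and $\langle v^i,x-z^T\rangle\le-\delta/n$. All pieces agree at $z^T$ by (3.9), so
$$p_j^T(x)-p_i^T(x)\ge\frac{2\delta}n-\frac{2\delta}{4n}>15\epsilon .$$
This difference is $5/2$-Lipschitz, so piece $i$ is inactive on $B(x,2\epsilon)$. Every other piece decreases in the direction $v^i$ at rate at least $3/(4n)$. Hence every element of $\bar\partial_\epsilon f_w(x)$ has norm at least $3/(4n)>\nu$.

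(iii) *What a value reveals.* For $1\le t\le T$, let $U_t(i)$ be the set of $y\in B_{t-1}$ for which $i$ is the unique maximizer of $j\mapsto\langle v^j,y-z^{t-1}\rangle$. These $n+1$ sets are disjoint and depend only on $w_1,\dots,w_{t-1}$. By (3.9), $f^t=f^{t-1}$ outside $U_t(w_t)$.

Moreover $B_t\subset U_t(w_t)$, since $\langle v^{w_t}-v^j,y-z^{t-1}\rangle\ge\theta^t/2$ for $y\in B_t$ and $j\ne w_t$. All later changes take place in $B_t$. Therefore

$$f_w=f^{t-1}\quad\text{outside }U_t(w_t). \tag{3.10}$$

Fix the random choices of the method, and draw $w$ uniformly. Answer a query $y$ as follows, where $w_t$ is the first unrevealed letter. If $y\in U_t(i)$ for an $i$ not yet tried for this letter, test whether $w_t=i$. If so, reveal it and repeat with the next letter. If the test is negative, or there is no such $i$, answer $f^{t-1}(y)$. Once all letters are revealed, answer $f_w(y)$. The answers are correct by (3.10), and each query causes at most one negative test.

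Treat the returned point as one more query. Then reveal any remaining letters in turn, trying the untried values in increasing order. Let $G_t$ be the number of negative tests for $w_t$. The order in which values are tried for $w_t$ is determined by the earlier letters. So the $G_t$ are independent and uniform on $\{0,\dots,n\}$.

A returned point in $B_T$ reveals all remaining letters with no negative test. By (ii), success therefore requires $\sum_tG_t<nT/2$. By symmetry, this has probability at most $1/2$. Averaging over the random choices of the method yields the required word. $\square$

This class has entropy at most $H:=T\log_2(n+1)$ at every accuracy, and it requires $nH/(2\log_2(n+1))$ values. For the same parameters and $\gamma=1/4$, the bound (3.8) is $O(nH\ln^2(n+1)\ln(H+1))$.

## 4. Modifications

Throughout this section we use the setting and notation of Theorem 3.7.

### 4.1. Deterministic test points

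When $f$ is known to lie in $\mathcal F$, the tests need only expose the members of a net. They can then be chosen without randomness.

**THEOREM 4.1.** *Let $H':=H(\mathcal F,R,\eta/4)$. There is a deterministic method that, for every $f\in\mathcal F$, returns an $(\epsilon,\nu)$-stationary point after at most $(H'+1)(mH'+3)$ values of $f$. If $\mathcal F$ has pseudodimension at most $d$, this number is $O(n^3d^2\ell^4)$, where $\ell$ is defined in Corollary 3.8 with $\gamma=1/2$.*

*Proof.* Run Procedure 2.1 with $x=0$, with a smallest $\eta/4$-net as $\mathcal H$, and with the threshold $\eta/2$ in Steps 3 and 4. For an interior candidate $\hat x$ and $h\in V$, let
$$D_h:=\{y\in B(\hat x,\epsilon):|h(y)-g(y)|>3\eta/4\}.$$
Call $h$ *suspect* if $D_h$ has probability at least $1/m$ under the test distribution.

Let $M':=\lfloor mH'\rfloor+1$. The probability that $M'$ independent samples miss $D_h$ for some suspect $h$ is at most $2^{H'}\exp(-M'/m)<1$. Hence some set of at most $M'$ points of $B(\hat x,\epsilon)$ meets $D_h$ for every suspect $h$. It can be selected from $V$ alone. Use it at Step 2 in place of the random sample.

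Let $h^*\in\mathcal H$ be within $\eta/4$ of $f$ on $B(0,R)$. It is never deleted. As in Lemma 3.4 and Theorem 3.7, the procedure returns an interior point after at most $H'+1$ executions of Step 2, each using at most $M'+2$ values.

If an interior candidate is not $(\epsilon,\nu)$-stationary, then $h^*$ is suspect by Lemma 3.3. Some test point then lies in $D_{h^*}$, where $|f-g|>\eta/2$, so the candidate is rejected. The last assertion follows from $m=O(n\ell^2)$ and from $H'=O(nd\ell)$, which is proved as in Corollary 3.8(i). $\square$

Consequently, the exponential lower bounds of [Kor26b, DiY26] cannot hold on a subclass of $\mathcal L(L,\Delta)$ for which $d$ and $\ell$ are polynomial in $n$.

### 4.2. Inexact function values

Suppose that each computed value has an arbitrary error of at most $\eta/4$. Use an $\eta/2$-net as $\mathcal H$, and the threshold $3\eta/4$ in Steps 3 and 4.

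The model nearest to $f$ is then never deleted, and each execution of Step 4 still halves $V$. A test point that passes Step 3 satisfies $|f-g|\le\eta$ for the exact value of $f$. The proof of Lemma 3.4 uses nothing else about the values. Hence Theorem 3.7 holds with $H(\mathcal F,R,\eta/2)$ in place of $H$, and the bounds of Corollary 3.8 are unchanged. In particular, $O(\ln(LR/\eta))$ binary digits of each value suffice.
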